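\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Optimality conditions for a Fokker-Planck equation of porous medium type
controlled via inputs with nonlocal action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an optimal control problem $(P)$ for the equation
$\rho_t=\Delta\beta(\rho)-\nabla\cdot(uB(\rho))$ in $\R^d$, $d\ge1$, where the drift $u$ is a
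nonlocal gradient of the control. Ani\c{t}a obtained necessary optimality conditions for $(P)$
when the equation is uniformly parabolic. We allow $\beta'(0)=0$, and hence vacuum and free
boundaries. The coefficients are $C^1$, $\beta'>0$ on $(0,\infty)$, $B(r)/r$ is bounded, and near
$r=0$ we require $\beta=O(r\beta')$ and $|B'-B'(0)|^2=O(\beta')$. This includes $\beta(r)=r^m$,
$B(r)=r$ for every $m\ge1$. For bounded initial densities and cost densities that are $H^1$ in
space, we prove that the adjoint equation has a unique solution in a weighted energy class and that
the state cost is continuously differentiable with respect to the drift, on bounded sets of
Lipschitz drifts. A pointwise Pontryagin principle follows, for any bounded Borel control cost.
\end{abstract}

\noindent{\bf Key words:} optimal control; nonlinear Fokker-Planck equation; porous medium equation;
degenerate adjoint equation; Pontryagin principle; McKean-Vlasov SDE.

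\section{Formulation of the problem}

Let $T>0$, $d\ge 1$, $S=(0,T)\times\R^d$, and let $D\subset\R^d$ be bounded and open. We study the
problem
$$\underset{\zeta\in\cM}{\text{Minimize}}\ \ I(\zeta)=\iint_S G\rho^\zeta\,dx\,dt
+\int_{\R^d}G_T(x)\rho^\zeta(T,x)\,dx+\int_D Q(x,\zeta(x))\,dx,\leqno({\bf P})$$
in which $\rho^\zeta$ solves
\begin{equation}\label{fp}
\rho_t=\Delta\beta(\rho)-\nabla\cdot(uB(\rho))\ \text{ in }S,\qquad \rho(0)=\rho_0,
\end{equation}
with $B(r)=b(r)r$ and $u=\cK(\zeta)=-\nabla(\cG*\zeta)$. The kernel $\cG\in C^2(\R^d)$ has compact
support and, for a given $M_0>0$,
$$\cM=\{\zeta\in L^\infty(\R^d);\ 0\le\zeta\le M_0\text{ a.e.},\ \zeta=0\text{ a.e. outside }D\}.$$
The problem was posed by Ani\c{t}a \cite{An}. It models a population of density $\rho$ steered by a
fixed distribution $\zeta$ of agents that act at a distance. We put no sign condition on $\cG$, so
the agents may repel or attract.

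We work under the hypotheses below.
\begin{itemize}
\item[{\bf(H1)}] $\beta\in C^1([0,\infty))$, $\beta(0)=0$, $\beta'(r)>0$ for $r>0$, and
$\beta(r)=O(r\beta'(r))$ as $r\to0+$.
\item[{\bf(H2)}] $b$ is bounded, $B\in C^1([0,\infty))$, and $|B'(r)-B'(0)|^2=O(\beta'(r))$ as
$r\to0+$.
\item[{\bf(H3)}] $\rho_0$ is a bounded probability density.
\item[{\bf(H4)}] $Q:D\times[0,M_0]\to\R$ is bounded and Borel, $G_T\in H^1(\R^d)$ and $G\in\cY$,
where $\cY=L^2(S)$ if $\beta'(0)>0$ and $\cY=L^2(0,T;H^1(\R^d))$ if $\beta'(0)=0$.
\end{itemize}
Both $O$-conditions are automatic when $\beta'(0)>0$, so the hypotheses of \cite{An} imply
(H1)--(H4). The condition in (H1) also holds whenever $\beta$ is convex near $0$. The one in (H2)
follows from the assumption $|B'|\le\alpha\beta'$ made in \cite{An}, but it is weaker. For
$\beta(r)=r^m$, (H2) holds for all $m\ge1$ if $b$ is constant, and for all bounded $b\in C^1$ if
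$1\le m\le3$.

The main result of \cite{An}, Theorem 5.4, is a variational inequality for optimal controls. It
assumes $d\ge3$, $\beta\in C^2$ with $0<\gamma_0\le\beta'\le\gamma_1$, and $Q$ convex and
differentiable in the control. The inequality involves the solution of the adjoint equation
\begin{equation}\label{adj}
p_t=-\beta'(\rho)\Delta p-B'(\rho)u\cdot\nabla p+G\ \text{ in }S,\qquad p(T)=-G_T,
\end{equation}
and the proof uses $\gamma_0$ to bound $p$ in $L^2(0,T;H^2)$. If $\beta'(0)=0$, no such bound is
available. Equation \eqref{adj} is then parabolic where $\rho>0$ and of first order where
$\rho=0$, and the two regions meet along a free boundary whose regularity we do not know. Under
(H1)--(H4) we prove the following.
\begin{itemize}
\item Equation \eqref{adj} has exactly one solution in the class of Definition \ref{defadj}
(Theorem \ref{thadj}).
\item On bounded sets of Lipschitz drifts, with the metric of $L^2(S)$, the state cost is
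continuously differentiable, with gradient $-B(\rho)\nabla p$ (Theorem \ref{thdiff}).
\item Every optimal control satisfies a pointwise minimum principle (Theorem \ref{thmain}). Under
the hypotheses of \cite{An}, this principle implies Theorem 5.4 there.
\end{itemize}

For the control of linear Fokker-Planck equations see \cite{AB,AT}. Existence of optimal controls
for nonlinear ones is studied in \cite{Ba} and, with nonlocal nonlinearities, in \cite{AACS}. Weak
solutions of a degenerate adjoint system for a controlled chemotaxis model are constructed in
\cite{CSSS}. We know of no earlier proof of the uniqueness of the adjoint state for \eqref{fp}, or
of differentiability with respect to the drift, when $\beta'(0)=0$.

Our main tool is the evolution of $\int f(\rho)|\nabla p|^2dx$ for concave $f$. The quadratic form
that governs it is the one found by Carrillo, Lisini, Savar\'e and Slep\v{c}ev
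\cite[Section 2]{CLSS} in their study of displacement convexity. For $f(r)=r$ and nondegenerate or
regularized $\beta$, it is used along the adjoint equation in \cite{AMS,DMO}. Our contribution is to
use the term of that form containing $f''$ to control the adjoint state near the free boundary, and
to deduce uniqueness from this.

Section 2 treats the state equation, and Section 3 the existence of an optimal control for convex
$Q$. Section 4 is devoted to the adjoint equation. Differentiability and the optimality conditions
are proved in Section 5, and Section 6 collects some comments.

\section{The degenerate Fokker-Planck equation and the related McKean-Vlasov equation}

It is convenient to admit all drifts, possibly time-dependent, in the convex set
$$\cU=\{u\in L^2(S;\R^d);\ |u|\le L,\ |\nabla u|\le L\text{ a.e.}\},$$
with the metric of $L^2(S)$. Here $L$ is any number such that $\cK(\cM)\subset\cU$. We write
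$\|\cdot\|$ for the norm of $L^2(S)$, $\int$ for $\int_{\R^d}dx$, and $\nabla^2$ for the Hessian in
$x$. Drifts and cost densities are called \emph{smooth} if they are $C^\infty$ with compact support
in $[0,T]\times\R^d$ (in $\R^d$, for $G_T$). Smooth drifts are dense in $\cU$: mollify, cut off at
infinity, and multiply by a factor close to $1$.

\begin{definition}
A weak solution to \eqref{fp} is a nonnegative $\rho\in L^\infty(0,T;L^1\cap L^\infty)$, weakly
continuous from $[0,T]$ to $L^2$, such that for all $t\in[0,T]$ and $\varphi\in C_0^\infty(\R^d)$,
\begin{equation}\label{weak}
\int\rho(t)\varphi=\int\rho_0\varphi+\int_0^t\!\!\int\big(\beta(\rho)\Delta\varphi
+B(\rho)u\cdot\nabla\varphi\big).
\end{equation}
\end{definition}
The mild solutions used in \cite{An} are bounded distributional solutions, so they are weak
solutions in this sense.

Put $c=B'(0)$, $M=(\|\rho_0\|_\infty+3)e^{dLT\|b\|_\infty}$ and $M_1=M+1$. By (H1) and (H2) there is
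$\kappa>0$ with
\begin{equation}\label{struct}
\beta(r)\le\kappa r\beta'(r),\qquad |B'(r)-c|^2\le\kappa\beta'(r),\qquad 0\le r\le M_1.
\end{equation}
The same holds, with another $\kappa$, on any bounded interval.

Fix $\theta\in C_0^\infty(0,1)$ with $\theta\ge0$ and $\int_0^1\theta=1$. For $0<\eps<1$ define
$$\beta_\eps(r)=\eps r+\int_0^1[\beta(r+\eps y)-\beta(\eps y)]\theta(y)\,dy,\qquad
B_\eps(r)=\int_0^1[B(r+\eps y)-B(\eps y)]\theta(y)\,dy.$$
These functions are $C^\infty$, vanish at $0$, and converge to $\beta$, $B$ in $C^1([0,M])$. From now
on $C$ denotes constants independent of $\eps$, of $u\in\cU$ and of $G,G_T$. On $[0,M]$ we have,
using Jensen's inequality for the second estimate,
\begin{equation}\label{structeps}
\eps\le\beta_\eps'\le C,\quad |B_\eps'-c|^2\le\kappa\beta_\eps',\quad |B_\eps(r)|\le Cr,\quad
\beta_\eps'(r)\ge\min_{[r,M_1]}\beta'.
\end{equation}
Choose probability densities $\rho_0^\eps\in C_0^\infty(\R^d)$ with
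$\rho_0^\eps\le\|\rho_0\|_\infty+1$ and $\rho_0^\eps\to\rho_0$ in $L^1$. For smooth $u\in\cU$, the
problem
\begin{equation}\label{fpe}
\rho_t=\Delta\beta_\eps(\rho)-\nabla\cdot(uB_\eps(\rho)),\qquad\rho(0)=\rho_0^\eps,
\end{equation}
is uniformly parabolic. By the classical theory \cite[Chapters IV and V]{LSU} it has a unique bounded
$C^\infty$ solution, which decays rapidly in $x$ with all its derivatives and has unit mass.
Moreover $0\le\rho\le M$. Indeed, $0$ is a solution, and
$(\|\rho_0\|_\infty+3)e^{dL\|b\|_\infty t}-2$ is a supersolution because
$|B_\eps(r)|\le\|b\|_\infty(r+2)$.

The next two lemmas rest on known methods: the $H^{-1}$ method (compare \cite{BC,BR2}), and the
De Giorgi alternative used for singular equations in \cite{DiB,Sa}. Their proofs are given after
Theorem \ref{thstate}.

\begin{lemma}\label{lemH}
Let $\rho,\tilde\rho$ be weak solutions to \eqref{fp} with drifts $u,\tilde u\in\cU$. Then
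$$\sup_{t}\|\rho(t)-\tilde\rho(t)\|_{H^{-1}}^2+\iint_S(\beta(\rho)-\beta(\tilde\rho))(\rho-\tilde\rho)
\le C\|u-\tilde u\|^2,$$
where $C$ also depends on an upper bound for $\rho,\tilde\rho$. The same is true for \eqref{fpe},
with $\beta_\eps$ in place of $\beta$.
\end{lemma}

\begin{lemma}\label{lemcont}
For each $\tau\in(0,T)$, the solutions to \eqref{fpe} have a modulus of continuity on
$[\tau,T]\times\R^d$ that does not depend on $\eps$ or on the smooth drift $u\in\cU$.
\end{lemma}

\begin{theorem}\label{thstate}
For each $u\in\cU$, \eqref{fp} has a unique weak solution $\rho=\rho^u$. It has the following
properties.
\begin{itemize}
\item[(i)] $0\le\rho\le M$, $\int\rho(t)=1$, and $\rho$ is continuous for $t>0$. The sets
$\Sigma_{\sigma,\tau}=\{(t,x);\ \tau\le t\le T,\ \rho\ge\sigma\}$ are compact for $\sigma,\tau>0$.
\item[(ii)] On compact subsets of $\Omega=\{(t,x)\in(0,T]\times\R^d;\ \rho>0\}$, $\nabla\rho$ is
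continuous, and $\rho_t$ and $\nabla^2\beta(\rho)$ belong to $L^k$ for all $k<\infty$.
\item[(iii)] Let $\eps_n\to0$, let $u_n\in\cU$ be smooth with $u_n\to u$, and let $\rho_n$ be the
corresponding solutions to \eqref{fpe}. Then $\rho_n\to\rho$ in $L^2(S)$ and uniformly on each
$[\tau,T]\times\R^d$, $\tau>0$. Also $\rho_n(T)\to\rho(T)$ in $L^2$, and $\nabla\rho_n\to\nabla\rho$
uniformly on compact subsets of $\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
Uniqueness follows from Lemma \ref{lemH}. Take $\rho_n$ as in (iii). By Lemma \ref{lemcont}, a
subsequence converges locally uniformly in $(0,T]\times\R^d$ to some $\rho$ with $0\le\rho\le M$ and
$\int\rho(t)\le1$. The limit satisfies \eqref{weak}, so the whole sequence converges.

Since $\beta(\rho),B(\rho)\in L^1(S)$, cutoff functions in \eqref{weak} give $\int\rho(t)=1$. By
Scheff\'e's lemma, $\rho_n(t)\to\rho(t)$ in $L^1$ for every $t$. Hence $\rho_n\to\rho$ in $L^1(S)$,
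and the $L^2$ convergences follow. An equi-uniformly continuous sequence that converges in $L^1$
converges uniformly, and a uniformly continuous integrable function vanishes at infinity. This gives
(i) and the uniform convergence in (iii).

The function $w_n=\beta_{\eps_n}(\rho_n)$ solves
$$\partial_tw_n-a_n\Delta w_n+B_{\eps_n}'(\rho_n)u_n\cdot\nabla w_n
=-a_nB_{\eps_n}(\rho_n)\nabla\cdot u_n,\qquad a_n=\beta_{\eps_n}'(\rho_n).$$
Near a compact subset of $\Omega$ and for large $n$, the $a_n$ are equicontinuous and bounded below by
a positive constant. All coefficients and the right-hand side are bounded. The interior $L^k$
estimates \cite[Chapter VII]{Li}, which hold up to the top of a cylinder, therefore bound
$\partial_tw_n$ and $\nabla^2w_n$ in $L^k$ there. For $k>d+2$ this bounds $\nabla w_n$ in a H\"older
norm. Since $\nabla\rho_n=\nabla w_n/a_n$ and $\partial_t\rho_n=\partial_tw_n/a_n$, the remaining
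assertions follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemH}]
Let $z=\rho-\tilde\rho$, $w=\beta(\rho)-\beta(\tilde\rho)$ and $e=B(\rho)-B(\tilde\rho)-cz$. We have
$w^2\le Cwz$. By \eqref{struct} and the Cauchy-Schwarz inequality, $e^2\le\kappa wz$. The function
$\varphi=(1-\Delta)^{-1}z$ lies in $L^2(0,T;H^2)\cap H^1(0,T;L^2)$, and
$$\frac12\frac d{dt}\|\varphi\|_{H^1}^2+\int wz=\int w\varphi+\int(cz+e)u\cdot\nabla\varphi
+\int B(\tilde\rho)(u-\tilde u)\cdot\nabla\varphi .$$
Now $z=\varphi-\Delta\varphi$ and
$$\int\Delta\varphi\;u\cdot\nabla\varphi=\int\Big(\tfrac12|\nabla\varphi|^2\nabla\cdot u
-\sum_{i,j}\partial_i\varphi\,\partial_j\varphi\,\partial_iu_j\Big).$$
So the right-hand side is at most
$\frac12\int wz+C\|\varphi\|_{H^1}^2+C\int|u-\tilde u|^2$, and Gronwall's lemma applies. For
\eqref{fpe}, use \eqref{structeps} instead of \eqref{struct}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemcont}]
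Fix $(t_0,x_0)$ with $t_0\ge\tau$. Write $Z_R=(t_0-R^2,t_0]\times\{|x-x_0|<R\}$ for
$R^2\le\min\{1,\tau\}$. We use two classical facts about bounded weak solutions and subsolutions for
$\cL y=y_t-\nabla\cdot(\alpha\nabla y)+U\cdot\nabla y$, where $\alpha,U$ are measurable,
$\Lambda^{-1}\le\alpha\le\Lambda$ and $|U|\le\Lambda$; see \cite{LSU,Tru} and \cite[Chapter VI]{Li}.
\begin{itemize}
\item[(A)] If $|y|\le\Lambda$ and $|\cL y|\le\Lambda$ in $Z_R$, then
$\operatorname{osc}_{Z_{R'}}y\le C_\Lambda(R'/R)^{\mu}$ for $R'\le R/2$, with $\mu=\mu(\Lambda)>0$.
\item[(B)] For $\nu\in(0,1)$ there are $\delta,\vartheta\in(0,1)$, depending on $\nu,\Lambda,d$,
with this property. If $y\ge0$ and $\cL y\le\Lambda$ in $Z_R$, and $|\{y=0\}\cap Z_R|\ge\nu|Z_R|$,
then $\sup_{Z_{\delta R}}y\le(1-\vartheta)\sup_{Z_R}y+\Lambda R^2$.
\end{itemize}
Fact (B) is the weak Harnack inequality for the supersolution $\sup_{Z_R}y-y+\Lambda(t-t_0+R^2)$.
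Let $0<\sigma<M$.

\emph{Step 1. There is $\nu=\nu(\sigma)\in(0,1)$ such that $|\{\rho<\sigma\}\cap Z_R|\le\nu|Z_R|$
implies $\rho\ge\sigma/2$ in $Z_{R/2}$.}
For $k\in[\sigma/2,\sigma]$ let $y=(\beta_\eps(k)-\beta_\eps(\rho))_+$ and
$Y=\int_\rho^\infty(\beta_\eps(k)-\beta_\eps(r))_+dr$. Then $Y_t=-y\rho_t$ and
$C^{-1}y^2\le Y\le C\one_{\{\rho<k\}}$. Let $0\le\eta\le1$ be a cutoff vanishing on the parabolic
boundary of $Z_R$. Multiplication of \eqref{fpe} by $-y\eta^2$ gives
$$\sup_t\int(y\eta)^2+\iint|\nabla(y\eta)|^2\le
C(1+\|\eta_t\|_\infty+\|\nabla\eta\|_\infty^2)\,|\{\rho<k\}\cap\operatorname{supp}\eta|.$$
Put $k_j=\frac\sigma2(1+2^{-j})$, $R_j=\frac R2(1+2^{-j})$ and
$A_j=|\{\rho<k_j\}\cap Z_{R_j}|/|Z_R|$. Take $k=k_j$ and a cutoff between $Z_{R_{j+1}}$ and
$Z_{R_j}$. By \eqref{structeps}, $y\ge2^{-j}/C_\sigma$ on $\{\rho<k_{j+1}\}$. The parabolic Sobolev
inequality $\iint|g|^{2+4/d}\le C(\sup_t\int g^2)^{2/d}\iint|\nabla g|^2$, with $g=y\eta$, yields
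$$A_{j+1}\le C_\sigma16^{(1+2/d)j}A_j^{1+2/d}.$$
Thus $A_j\to0$ if $A_0$ is small enough in terms of $\sigma$, which proves the claim.

\emph{Step 2.} Take $\alpha=\beta_\eps'(\max\{\rho,\sigma/2\})$ and $U=B_\eps'(\rho)u$. For a
suitable $\Lambda=\Lambda(\sigma)\ge M$, the function $y=(\rho-\sigma)_+$ satisfies
$\cL y\le\Lambda$, and $|\cL\rho|\le\Lambda$ in any cylinder where $\rho\ge\sigma/2$. With $\nu$ from
Step 1 and $\delta,\vartheta$ from (B), choose $\ell\in\mathbb N$ and $R$ such that
$(1-\vartheta)^\ell M+\Lambda R^2/\vartheta\le\sigma$.

If the hypothesis of Step 1 fails in $Z_{\delta^jR}$ for all $0\le j<\ell$, then $\ell$ applications
of (B) give $0\le\rho\le2\sigma$ in $Z_{\delta^\ell R}$. Otherwise $\rho\ge\sigma/2$ in
$Z_{\delta^\ell R/2}$, and (A) applies there. In both cases
$\operatorname{osc}_{Z_{R'}}\rho\le2\sigma$ for some $R'=R'(\sigma,\tau)>0$. Since $\sigma$ and
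$(t_0,x_0)$ are arbitrary, the lemma follows.
\end{proof}

For $\zeta\in\cM$ we set $\rho^\zeta=\rho^{\cK(\zeta)}$.

\begin{remark}
The stochastic interpretation given in \cite{An} persists. Consider the McKean-Vlasov equation
$$dX=\cK(\zeta)(X)\,b(\rho(t,X))\,dt+\Big(\frac{2\beta(\rho(t,X))}{\rho(t,X)}\Big)^{1/2}dW,$$
where $\rho(t)$ is the density of $X(t)$, $\rho(0)=\rho_0$, and $\beta(r)/r$ means $\beta'(0)$ at
$r=0$. By the superposition principle \cite{Tre,BR1}, it has a weak solution with densities
$\rho^\zeta(t)$. By It\^o's formula and Lemma \ref{lemH}, every weak solution with uniformly bounded
densities has these marginals. In that class, $(P)$ amounts to minimizing
$\mathbb E[\int_0^TG(t,X(t))dt+G_T(X(T))]+\int_DQ(x,\zeta(x))dx$.
\end{remark}

\section{Existence of an optimal control for a convex control cost}

For $u\in\cU$ define the state cost
$$J(u)=\iint_SG\rho^u+\int G_T\rho^u(T),$$
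so that $I(\zeta)=J(\cK(\zeta))+\int_DQ(x,\zeta(x))dx$.

\begin{theorem}\label{thex}
Assume (H1)--(H4), and that $Q(x,\cdot)$ is convex and lower semicontinuous for a.e. $x$. Then $I$
attains its minimum on $\cM$.
\end{theorem}

\begin{proof}
We argue as in \cite[Theorem 3.3]{An}. Let $\zeta_k$ be a minimizing sequence that converges
weakly$^*$ to $\zeta^*\in\cM$. The fields $\cK(\zeta_k)$ are uniformly bounded, are supported in a
fixed ball and converge pointwise to $\cK(\zeta^*)$, so they converge in $\cU$. By Lemma \ref{lemH}
and the uniform $L^2$ bound, $\rho^{\zeta_k}(t)\to\rho^{\zeta^*}(t)$ weakly in $L^2$ for all $t$.
Hence $J(\cK(\zeta_k))\to J(\cK(\zeta^*))$. The last term of $I$ is convex and, by Fatou's lemma,
lower semicontinuous in $L^2(D)$. It is therefore weakly lower semicontinuous, and $\zeta^*$ is
optimal.
\end{proof}

\section{The adjoint equation}

Let $u\in\cU$ and $\rho=\rho^u$, and let $\Omega$ be as in Theorem \ref{thstate}. Put
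$N=\|G\|_{\cY}+\|G_T\|_{H^1}$.

\begin{definition}\label{defadj}
A solution to \eqref{adj} is a function $p\in H^1(0,T;L^2)\cap L^\infty(0,T;H^1)$ with $p(T)=-G_T$
that satisfies the equation a.e. in $S$ and has the following regularity.
\begin{itemize}
\item If $\beta'(0)>0$, then $p\in L^2(0,T;H^2)$.
\item If $\beta'(0)=0$, then $\nabla^2p$ is square integrable on compact subsets of $\Omega$ and
\begin{equation}\label{class}
\iint_\Omega\beta'(\rho)\Big(|\Delta p|^2+\frac{|\nabla\rho|^2}{\rho}|\nabla p|^2\Big)<\infty .
\end{equation}
In this case $\beta'(\rho)\Delta p$ is taken to be $0$ outside $\Omega$.
\end{itemize}
\end{definition}
The first case is the class used in \cite{An}. In both cases the conditions define a linear space.

\subsection{Weighted energy estimates}

If $u,G,G_T$ are smooth and $\rho$ solves \eqref{fpe}, the linear problem
\begin{equation}\label{adje}
p_t=-\beta_\eps'(\rho)\Delta p-B_\eps'(\rho)u\cdot\nabla p+G,\qquad p(T)=-G_T,
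\end{equation}
has a unique $C^\infty$ solution that decays rapidly in $x$ with all its derivatives. The proof of
the next lemma is deferred to the end of the section.

\begin{lemma}\label{lemw}
Let $f\in C^2([0,M])$ with $f\ge0$ and $f'\ge0$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $(\rho,p)$ solves \eqref{fpe}, \eqref{adje}, in which case $\beta$ below stands for
$\beta_\eps$;
\item[(b)] $(\rho,p)$ solves \eqref{fp}, \eqref{adj}, $\beta'(0)=0$, and $f$ vanishes near $0$;
\item[(c)] $(\rho,p)$ solves \eqref{fp}, \eqref{adj}, $\beta'(0)>0$, and $f\equiv1$.
\end{itemize}
Put $H(r)=\int_0^r\beta'f'$, $a=\beta'(\rho)$ and $q=\nabla p$, and evaluate $f,f',f'',H$ at $\rho$.
Then for $0<t<T$,
\begin{equation}\label{wineq}
\begin{split}
&\int(f|q|^2)(t)+\int_t^T\!\!\int\big(af|\Delta p|^2-af''|\nabla\rho|^2|q|^2\big)\le\int(f|q|^2)(T)\\
&\qquad+\int_t^T\!\!\int\Big(2H|\Delta p|^2+C(f+\rho f')|q|^2+C\sqrt a\,f'|\nabla\rho||q|^2
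+2G\,\nabla\cdot(fq)\Big),
\end{split}
\end{equation}
with $C$ independent of $f$.
\end{lemma}

\begin{lemma}\label{lemest}
Let $(\rho,p)$ solve \eqref{fpe}, \eqref{adje}, and let $a=\beta_\eps'(\rho)$. Then
\begin{equation}\label{est1}
\sup_t\|p(t)\|_{H^1}^2+\iint_S(|p_t|^2+a|\Delta p|^2)\le CN^2 .
\end{equation}
If $\beta'(0)=0$, then also
\begin{equation}\label{est2}
\iint_S\frac{a|\nabla\rho|^2}{\rho+\eps}|\nabla p|^2\le CN^2 .
\end{equation}
\end{lemma}

\begin{proof}
Estimate \eqref{est1} is the usual one of the duality method (see \cite{Va}). Take $f\equiv1$ in
\eqref{wineq}, so that $H=0$. The last term is $2\iint G\Delta p$. If $\beta'(0)>0$, then $a$ is
bounded below independently of $\eps$, and this term is at most
$\frac12\iint a|\Delta p|^2+C\|G\|^2$. If $\beta'(0)=0$, we write it as $-2\iint\nabla G\cdot q$.
Gronwall's lemma then bounds $\sup_t\int|q|^2$ and $\iint a|\Delta p|^2$. The equation bounds
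$\|p_t\|$, and hence $\sup_t\int p^2$.

For \eqref{est2} take
$$f(r)=(r+\eps)\Big(1+\log\frac{M_1}{r+\eps}\Big),\qquad f'(r)=\log\frac{M_1}{r+\eps},\qquad
f''(r)=-\frac1{r+\eps}.$$
The functions $f$, $rf'$ and $(r+\eps)(f')^2$ are bounded on $[0,M]$, uniformly in $\eps$. We claim
that $H\le C\beta_\eps'$. By \eqref{struct}, for $0<r\le M_1$,
$$\int_0^r\beta'(s)\log\frac{M_1}s\,ds=\beta(r)\log\frac{M_1}r+\int_0^r\frac{\beta(s)}s\,ds
\le\beta(r)\Big(\log\frac{M_1}r+\kappa\Big)\le C\beta'(r).$$
Since $f'(s)\le\log(M_1/(s+\eps y))$ for $0<y<1$, it follows that
$$H(r)\le C\eps+\int_0^1\theta(y)\int_0^{r+\eps y}\beta'(s)\log\frac{M_1}s\,ds\,dy\le C\beta_\eps'(r),$$
as claimed. Furthermore,
$$C\sqrt a\,f'|\nabla\rho||q|^2\le\frac12\,\frac{a|\nabla\rho|^2}{\rho+\eps}|q|^2+C'|q|^2,\qquad
\int G\,\nabla\cdot(fq)=-\int f\,q\cdot\nabla G .$$
Now \eqref{est2} follows from \eqref{wineq} and \eqref{est1}.
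\end{proof}

\subsection{Existence, uniqueness and stability of the adjoint state}

\begin{theorem}\label{thadj}
Assume (H1)--(H4) and let $u\in\cU$. Then \eqref{adj} has a unique solution $p=p^u$ in the sense of
Definition \ref{defadj}, and $\sup_t\|p(t)\|_{H^1}\le CN$.

Moreover, let $\eps_n\to0$, and let $u_n\in\cU$, $G^n$, $G_T^n$ be smooth, with $u_n\to u$ in $\cU$
and $(G^n,G_T^n)\to(G,G_T)$ weakly in $\cY\times H^1$. Then the corresponding solutions
$(\rho_n,p_n)$ to \eqref{fpe}, \eqref{adje} satisfy
\begin{equation}\label{conv}
B_{\eps_n}(\rho_n)\nabla p_n\longrightarrow B(\rho)\nabla p\quad\text{strongly in }L^2(S).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1. Uniqueness.} Let $p$ be a solution with $G=0$ and $G_T=0$. If $\beta'(0)>0$, Lemma
\ref{lemw}(c) and Gronwall's lemma give $\nabla p=0$, so $p=0$.

Suppose that $\beta'(0)=0$. Keep the notation $a,q$ of Lemma \ref{lemw} and consider the bounded
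function
$$e(t)=\int_{\{\rho(t)>0\}}|q(t)|^2dx .$$
We approximate $\one_{(0,\infty)}$ by weights with two scales $0<\sigma<s$. Let
$g_s(r)=1-(1-r/s)_+^3$. This $C^2$ function satisfies, for $r\ge0$,
$$0\le g_s\le1,\qquad0\le g_s'\le\frac3s\one_{[0,s]},\qquad -g_s''\ge\frac23(g_s')^2 .$$
Let $\chi\in C^1$ be nondecreasing, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Put
$\phi_\sigma(r)=\int_0^r\chi(y/\sigma)dy$, so that $r-2\sigma\le\phi_\sigma(r)\le r$. The weight
$f=g_s\circ\phi_\sigma$ vanishes on $[0,\sigma]$, and $0\le f'\le\frac3s\one_{[0,s+2\sigma]}$. Hence
$$f+rf'\le10,\qquad H(r)\le\frac3s\beta(\min\{r,s+2\sigma\}),\qquad
-f''\ge\frac23(f')^2-\frac C{sr}\one_{[\sigma,2\sigma]} .$$
Apply Lemma \ref{lemw}(b), and use
$$C\sqrt a\,f'|\nabla\rho||q|^2\le\tfrac23a(f')^2|\nabla\rho|^2|q|^2+C'|q|^2\one_\Omega .$$
We obtain, with $C$ independent of $s$ and $\sigma$,
$$\int(f|q|^2)(t)\le C\int_t^Te+\frac6s\iint_\Omega\beta(\min\{\rho,s+2\sigma\})|\Delta p|^2
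+\frac Cs\iint_{\{\sigma\le\rho\le2\sigma\}}\frac{a|\nabla\rho|^2}\rho|q|^2 .$$
Let $\sigma\to0$ with $s$ fixed. The last integral tends to $0$ by \eqref{class}. In the preceding
one, dominated convergence applies because $\beta(\rho)\le\kappa Ma$. Thus
\begin{equation}\label{levels}
\int(g_s(\rho)|q|^2)(t)\le C\int_t^Te+6\iint_\Omega\frac{\beta(\min\{\rho,s\})}s|\Delta p|^2 .
\end{equation}

We now let $s\to0$ along suitable levels. The function $\beta(r)/r$ is continuous and positive on
$(0,M]$ and tends to $0$ as $r\to0$. Let $s_j$ be a minimum point of it on $[1/j,M]$. Then $s_j\to0$,
and $\beta(s_j)/s_j\le\beta(r)/r$ for $s_j\le r\le M$. Consequently
$$\frac{\beta(\min\{r,s_j\})}{s_j}\le\frac{\beta(r)}r\le\kappa\beta'(r),\qquad0<r\le M,$$
and the left-hand side tends to $0$ as $j\to\infty$. By \eqref{class} and dominated convergence,
\eqref{levels} with $s=s_j$ gives $e(t)\le C\int_t^Te$. Hence $e=0$.

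So $\nabla p=0$ and $\Delta p=0$ a.e. in $\Omega$. Outside $\Omega$ we have $B'(\rho)=c$. Therefore
$p_t+cu\cdot\nabla p=0$ a.e. in $S$. It follows that $\frac d{dt}\int p^2=c\int p^2\,\nabla\cdot u$,
and $p=0$.

\emph{Step 2. Existence.} Take sequences as in the statement; they exist by density. Put
$a_n=\beta_{\eps_n}'(\rho_n)$. By \eqref{est1}, along a subsequence, $p_n\to p$ weakly in
$H^1(0,T;L^2)$ and weakly$^*$ in $L^\infty(0,T;H^1)$, and $\sqrt{a_n}\Delta p_n\to\psi$ weakly in
$L^2(S)$. In particular $p(T)=-G_T$. By Theorem \ref{thstate}, $a_n\to a=\beta'(\rho)$ pointwise and
boundedly, and $B_{\eps_n}'(\rho_n)u_n\to B'(\rho)u$ in $L^2(S)$. Hence
$$p_t=-\sqrt a\,\psi-B'(\rho)u\cdot\nabla p+G .$$

On a compact cylinder in $\Omega$, the $a_n$ converge uniformly to a positive function. So
$\Delta p_n$ is bounded in $L^2$ there, and interior elliptic estimates bound $\nabla^2p_n$ in $L^2$
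on compact subsets of $\Omega$. Thus $\psi=\sqrt a\,\Delta p$ in $\Omega$ and, by the Aubin-Lions
lemma,
\begin{equation}\label{loc}
\nabla p_n\to\nabla p\quad\text{strongly in $L^2$ on compact subsets of }\Omega .
\end{equation}
If $\beta'(0)>0$, then $p_n$ is bounded in $L^2(0,T;H^2)$, and $\psi=\sqrt a\,\Delta p$ in all of $S$.
If $\beta'(0)=0$, then $\sqrt a\,\psi=0$ outside $\Omega$. In this case \eqref{class} follows by
passing to the limit in \eqref{est1} and \eqref{est2} on compact subsets of $\Omega$, using Theorem
\ref{thstate}(iii) and \eqref{loc}.

So $p$ is a solution, and by Step 1 the whole sequence converges. Choosing strongly convergent
$G^n,G_T^n$ gives the bound by $CN$.

\emph{Step 3. Proof of \eqref{conv}.} On $\Sigma_{\sigma,\tau}$ the convergence follows from
\eqref{loc}. On the rest of $[\tau,T]\times\R^d$ we have $\rho<\sigma$ and, for large $n$,
$\rho_n\le2\sigma$. Since $|B_\eps(r)|\le Cr$ and $\nabla p_n$ is bounded in $L^\infty(0,T;L^2)$,
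$$\limsup_{n\to\infty}\|B_{\eps_n}(\rho_n)\nabla p_n-B(\rho)\nabla p\|=O(\sigma+\sqrt\tau).$$
It remains to let $\sigma,\tau\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemw}]
We begin with case (a), writing $\beta,B$ for $\beta_\eps,B_\eps$. Note that
$\nabla H=af'\nabla\rho$ and $\nabla\cdot(q\Delta p-\nabla^2p\,q)=|\Delta p|^2-|\nabla^2p|^2$.
Integration by parts gives four identities, none of which uses the equations:
\begin{align}
\frac d{dt}\int f|q|^2&=\int f'\rho_t|q|^2-2\int p_t\,\nabla\cdot(fq),\label{i1}\\
\int f'|q|^2\Delta\beta(\rho)&=-\int af''|\nabla\rho|^2|q|^2-2\int\nabla H\cdot(\nabla^2p\,q),\label{i2}\\
\int\nabla H\cdot(q\Delta p-\nabla^2p\,q)&=\int H(|\nabla^2p|^2-|\Delta p|^2),\label{i3}\\
\int\big(2(u\cdot q)\nabla\cdot(fq)-f'(u\cdot\nabla\rho)|q|^2\big)
&=\int f\Big(|q|^2\nabla\cdot u-2\sum_{i,j}q_iq_j\partial_iu_j\Big).\label{i4}
\end{align}
Put $E=B'(\rho)-c$. In \eqref{i1} substitute
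$$\rho_t=\Delta\beta(\rho)-(c+E)u\cdot\nabla\rho-B(\rho)\nabla\cdot u,\qquad
p_t=-a\Delta p-(c+E)u\cdot q+G .$$
Use \eqref{i2} and \eqref{i3} for the diffusion terms, and \eqref{i4} for the terms with the factor
$c$. The result is
\begin{equation}\label{ident}
\frac d{dt}\int f|q|^2=\int\Big(2H|\nabla^2p|^2+2(af-H)|\Delta p|^2-af''|\nabla\rho|^2|q|^2
+\mathcal R-2G\,\nabla\cdot(fq)\Big),
\end{equation}
where
\begin{align*}
\mathcal R={}&(cf-f'B(\rho))|q|^2\nabla\cdot u-2cf\sum_{i,j}q_iq_j\partial_iu_j\\
&+E\big(2f(u\cdot q)\Delta p+2f'(u\cdot q)(\nabla\rho\cdot q)-f'(u\cdot\nabla\rho)|q|^2\big).
\end{align*}
Since $E^2\le\kappa a$ and $|B(\rho)|\le C\rho$,
$$|\mathcal R|\le af|\Delta p|^2+C(f+\rho f')|q|^2+C\sqrt a\,f'|\nabla\rho||q|^2 .$$
Integrate \eqref{ident} over $(t,T)$ and discard $2H|\nabla^2p|^2\ge0$. This gives \eqref{wineq}.

In case (b), let $f=0$ on $[0,\sigma]$. On $[t,T]\times\R^d$ all the integrands above vanish outside
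the compact set $\Sigma=\Sigma_{\sigma,t}\subset\Omega$. Both equations hold a.e. near $\Sigma$, so it
is enough to justify the time-integrated forms of \eqref{i1}--\eqref{i4}.

In these identities we may multiply $p$ by a smooth cutoff that is compactly supported in $\Omega$
and equals $1$ near $\Sigma$. The product belongs to
$\mathcal W=H^1(t,T;L^2)\cap L^2(t,T;H^2)$. By Theorem \ref{thstate}(ii), near $\Sigma$ the gradient
$\nabla\rho$ is bounded and $\rho_t,\Delta\beta(\rho)\in L^{(d+2)/2}$. The identities therefore hold
for smooth elements of $\mathcal W$. The gradient maps $\mathcal W$ continuously into
$$C([t,T];L^2)\cap L^2(t,T;H^1)\subset L^{2+4/d}((t,T)\times\R^d),$$
and the exponents $(d+2)/2$ and $1+2/d$ are conjugate. Hence every term is continuous on
$\mathcal W$, and the identities follow by density.

In case (c), $p\in\mathcal W$ and all terms with derivatives of $\rho$ are absent, so the same
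density argument applies.
\end{proof}

\section{Differentiability of the cost. Optimality conditions for $\bf(P)$}

For $u\in\cU$ put $V^u=B(\rho^u)\nabla p^u\in L^2(S;\R^d)$. By Theorem \ref{thadj}, $V^u$ depends
linearly on $(G,G_T)$ and $\|V^u\|\le CN$.

\begin{theorem}[Differentiability with respect to the drift]\label{thdiff}
Assume (H1)--(H4). For each $u\in\cU$ there is a nondecreasing function $\omega_u$, independent of
$G$ and $G_T$, with $\omega_u(0+)=0$, such that whenever $u+v\in\cU$,
\begin{gather}
\|V^{u+v}-V^u\|\le N\omega_u(\|v\|),\label{contV}\\
\Big|J(u+v)-J(u)+\iint_SB(\rho^u)\,v\cdot\nabla p^u\Big|\le N\omega_u(\|v\|)\,\|v\| .\label{frechet}
\end{gather}
\end{theorem}

\begin{proof}
Write $V(u;g)$ for $V^u$ with data $g=(G,G_T)$. We first show that $V(u_k;g_k)\to V(u;g)$ in
$L^2(S)$ if $u_k\to u$ in $\cU$ and $g_k\to g$ weakly. By \eqref{conv}, for each $k$ we can choose
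$\eps_k<1/k$ and a smooth drift and smooth data within $1/k$ of $(u_k,g_k)$ in norm, so that the
corresponding field $B_{\eps_k}(\rho)\nabla p$ is within $1/k$ of $V(u_k;g_k)$. Applying \eqref{conv}
to this new sequence proves the assertion.

Let $\omega_u(\delta)$ be the supremum of $\|V(\tilde u;g)-V(u;g)\|$ over $\tilde u\in\cU$ with
$\|\tilde u-u\|\le\delta$ and over data with $N\le1$. If $u_k\to u$ and the $g_k$ are such data, then
along a subsequence $g_k\to g$ weakly. Both $V(u_k;g_k)$ and $V(u;g_k)$ then tend to $V(u;g)$. Hence
$\omega_u(0+)=0$, and \eqref{contV} holds.

We next prove that
\begin{equation}\label{ftc}
J(u+v)-J(u)=-\int_0^1\!\iint_SV^{u+\lambda v}\cdot v\;dx\,dt\,d\lambda .
\end{equation}
Fix $\eps$ and suppose at first that $u,u+v,G,G_T$ are smooth. Let $(\rho_\lambda,p_\lambda)$ solve
\eqref{fpe}, \eqref{adje} with drift $u_\lambda=u+\lambda v$, and put
$j(\lambda)=\iint_SG\rho_\lambda+\int G_T\rho_\lambda(T)$. The difference
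$z=\rho_{\lambda+h}-\rho_\lambda$ satisfies $z(0)=0$ and
$$z_t=\Delta\big(\beta_\eps'(\rho_\lambda)z+r_1\big)
-\nabla\cdot\big(u_\lambda(B_\eps'(\rho_\lambda)z+r_2)\big)-h\nabla\cdot(vB_\eps(\rho_{\lambda+h})),$$
with $|r_1|+|r_2|\le C_\eps z^2$. Multiplying by $p_\lambda$ and using \eqref{adje}, we find
$$j(\lambda+h)-j(\lambda)=-h\iint_SB_\eps(\rho_{\lambda+h})\,v\cdot\nabla p_\lambda
-\iint_S(r_1\Delta p_\lambda+r_2u_\lambda\cdot\nabla p_\lambda).$$
Lemma \ref{lemH} gives $\eps\|z\|^2\le Ch^2\|v\|^2$, and $\nabla p_\lambda$, $\Delta p_\lambda$ are
bounded. Hence
$$j'(\lambda)=-\iint_SB_\eps(\rho_\lambda)\,v\cdot\nabla p_\lambda .$$
By \eqref{est1}, $|j'|\le CN\|v\|$, and so $j(1)-j(0)=\int_0^1j'$.

For general $u,u+v,G,G_T$, take strongly convergent smooth approximations and $\eps_n\to0$. The
left-hand side of the last equality converges by Theorem \ref{thstate}(iii). The right-hand side
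converges by \eqref{conv}, applied for each $\lambda$, and dominated convergence. This proves
\eqref{ftc}, and \eqref{frechet} follows from \eqref{ftc} and \eqref{contV}.
\end{proof}

\begin{theorem}[Pontryagin principle for $\bf(P)$]\label{thmain}
Assume (H1)--(H4). Let $\zeta^*$ be an optimal control for $(P)$, or merely a local minimizer of $I$
on $\cM$ for the $L^1$ norm. Let $p$ be the unique solution to \eqref{adj} with $u=\cK(\zeta^*)$ and
$\rho=\rho^{\zeta^*}$, and put
$$\Phi(x)=\int_{\R^d}\nabla\cG(x'-x)\cdot\int_0^T[B(\rho^{\zeta^*})\nabla p](t,x')\,dt\,dx' .$$
Then, for a.e. $x\in D$,
\begin{equation}\label{pmp}
Q(x,\zeta^*(x))+\Phi(x)\zeta^*(x)=\min_{0\le z\le M_0}\{Q(x,z)+\Phi(x)z\}.
\end{equation}
\end{theorem}

\begin{proof}
The function $\Phi$ is bounded and of class $C^1$. If $\zeta^*+\xi\in\cM$, then
$\|\cK(\xi)\|\le\sqrt T\|\nabla\cG\|_{L^2}\|\xi\|_{L^1}$, and Fubini's theorem gives
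\begin{equation}\label{fub}
-\iint_SB(\rho^{\zeta^*})\,\cK(\xi)\cdot\nabla p=\int_D\Phi\xi\,dx .
\end{equation}
Put $h(x,z)=Q(x,z)+\Phi(x)z$. By \eqref{frechet}, for $\zeta\in\cM$,
\begin{equation}\label{expand}
I(\zeta)-I(\zeta^*)=\int_D[h(x,\zeta(x))-h(x,\zeta^*(x))]\,dx+o(\|\zeta-\zeta^*\|_{L^1}).
\end{equation}
Take a Borel representative of $\zeta^*$ with values in $[0,M_0]$. For $\delta>0$ the set
$$\Gamma_\delta=\{(x,z)\in D\times[0,M_0];\ h(x,z)\le h(x,\zeta^*(x))-\delta\}$$
is Borel. By the Jankov-von Neumann theorem \cite{Ke}, its projection $D_\delta$ on $D$ is Lebesgue
measurable, and there is a measurable $\hat\zeta$ on $D_\delta$ with
$(x,\hat\zeta(x))\in\Gamma_\delta$.

If \eqref{pmp} fails, then $|D_\delta|>0$ for some $\delta$. Let $A\subset D_\delta$ have small
positive measure, and let $\zeta=\hat\zeta$ on $A$ and $\zeta=\zeta^*$ elsewhere. Then
$\|\zeta-\zeta^*\|_{L^1}\le M_0|A|$, and \eqref{expand} gives
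$I(\zeta)-I(\zeta^*)\le-\delta|A|+o(|A|)<0$. This contradicts the minimality of $\zeta^*$.
\end{proof}

\begin{remark}
Suppose that $Q$ has a bounded derivative $Q_z$ with respect to $z$. Then \eqref{pmp} gives
$(Q_z(x,\zeta^*)+\Phi)\xi\ge0$ a.e. in $D$ for every $\xi\in L^\infty$ such that
$\zeta^*+\lambda\xi\in\cM$ for small $\lambda>0$. By \eqref{fub},
$$\iint_S\cK(\xi)\cdot B(\rho^{\zeta^*})\nabla p\;dx\,dt-\int_D\xi\,Q_z(x,\zeta^*(x))\,dx\le0 .$$
This is the conclusion of \cite[Theorem 5.4]{An}, now under (H1)--(H4).
\end{remark}

\section{Final comments}

\begin{remark}
Condition \eqref{pmp} gives explicit information on optimal controls. If $Q\equiv0$, then
$\zeta^*=0$ where $\Phi>0$ and $\zeta^*=M_0$ where $\Phi<0$, a.e. in $D$. If $Q(x,z)=z^2/2$, then
$\zeta^*=\min\{M_0,(-\Phi)_+\}$ a.e. in $D$. If $Q(x,\cdot)$ is strictly concave, any optimal control
takes only the values $0$ and $M_0$; in this case Theorem \ref{thex} does not provide existence.
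\end{remark}

\begin{remark}
Theorem \ref{thdiff} also applies to the final state itself. Take $G=0$ and define
$z_v\in H^{-1}(\R^d)$ by $\langle z_v,G_T\rangle=-\iint_SV^u\cdot v$. The map $v\mapsto z_v$ is linear
and bounded. Since $\omega_u$ does not depend on $G_T$,
$$\|\rho^{u+v}(T)-\rho^u(T)-z_v\|_{H^{-1}}\le\omega_u(\|v\|)\,\|v\|,\qquad u+v\in\cU .$$
\end{remark}

\begin{remark}
The hypotheses exclude fast diffusion ($\beta'$ unbounded near $0$) and functions $\beta'$ that
vanish at a positive density. For $\beta(r)=r^m$ with $m>3$ they also exclude $b\in C^1$ with
$b'(0)\ne0$. We do not know whether the two $O$-conditions in (H1) and (H2) are necessary, or whether
$G\in L^2(S)$ suffices when $\beta'(0)=0$.
\end{remark}

\end{document}
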